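# Polylogarithmic and Minimax Bayesian Regret in Two-sided Matching Markets With Quota and Complementary Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Cheng and Dai (2024) introduced Multi-agent Multi-type Thompson Sampling (MMTS) for markets with $N$ firms, $K$ workers of $M$ types, and total quota $Q$. They bounded its Bayesian regret by $\widetilde O(Q\sqrt{K_{\max}T})$. We show that, under the Beta priors for which it was designed, the same algorithm has regret $O(\log^2T)$ in every market. With a common prior and enough workers, the regret is $O(MKQ\log^3(KT))$. For arbitrary priors we prove a bound without logarithmic factors that accounts for each quota separately. When workers are plentiful, a lower bound for all policies matches it up to an absolute constant, for every horizon, quota profile and profile of worker preferences.

## 1 Introduction

A firm that hires through a platform often needs a minimum number of workers of each skill, and it learns a worker's value only by employing that worker. Li, Cheng and Dai (2024) modeled this as the *competing matching under complementary preference recommendation problem* (CMCPR). Their algorithm MMTS samples the firms' scores from the posterior and then runs deferred acceptance (DA) in two stages, a procedure called *double matching*. Their main theorem bounds the total Bayesian firm-optimal regret by
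$$\mathfrak R(T)\le 8Q\log(QT)\sqrt{K_{\max}T}+NK/Q,\tag{1}$$
where $K_{\max}$ is the size of the largest type. We improve (1) while keeping the algorithm and the definition of regret.

Our first and main result replaces $\sqrt T$ by $\log^2T$. It holds for a class of independent priors that contains all Beta priors. It requires neither a minimum preference gap nor a unique stable matching. The later gap-dependent bounds for matching markets do not imply it: averaged over a uniform prior, they give nothing below $\sqrt T$.

Second, we prove a bound for arbitrary, possibly correlated priors. When all minimum quotas are positive, it improves (1) by a factor of order at least $\log(QT)\sqrt{Q/(NM)}$.

Finally, we show that no policy improves the second bound by more than a constant factor when workers are plentiful. This determines the minimax Bayesian regret of CMCPR in that regime.

Section 2 states the problem and Section 3 explains the obstacles. Section 4 recalls MMTS, and Section 5 contains the results. Sections 6 and 7 give examples and related work. All proofs are in the supplement.

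## 2 Problem

**Notations.** We write $[n]=\{1,\dots,n\}$, and $S+w$ for $S\cup\{w\}$. The horizon is $T$, and $L=2\log(2KT)$.

### 2.1 Environment

**(I) Participants.** The firms are $i\in[N]$. The set $\mathcal K$ of $K$ workers is partitioned into types $\mathcal K_1,\dots,\mathcal K_M$ of sizes $K_1,\dots,K_M$.

**(II) Quota.** Firm $i$ has $Q_i\ge1$ positions, of which $q_i^m\ge0$ are reserved for type $m$. The remaining $q_i^0=Q_i-\sum_{m\ge1}q_i^m\ge0$ positions are open to all workers, so we put $K_0=K$. Let $Q=\sum_iQ_i$ and $D_m=\sum_iq_i^m$. We assume $Q\le K$ and $D_m\le K_m$.

**(III) Two-sided Preferences.** Each worker has a known strict ranking of all firms. Firm $i$ ranks workers by unknown scores $\mu_{ia}\in[0,1]$, with ties broken in a fixed order. The matrix $\mu$ is drawn from a known prior $\Theta$.

### 2.2 Policy

**(IV) Matching Policy.** In round $t$, a policy uses the history $H_t$ and its own randomness to assign each worker to at most one firm. Firm $i$ receives at most $Q_i$ workers, including at least $q_i^m$ of each type $m\in[M]$. We write $A_{ia}(t)=1$ if $i$ hires $a$, and $A_{ia}(t)=0$ otherwise.

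**(V) Matching Score.** A hired pair reveals a reward $y_{ia}(t)\in[0,1]$ with mean $\mu_{ia}$. Given $\mu$, rewards are independent across pairs and i.i.d. across rounds. The reward law of a pair is a known function of $\mu_{ia}$. Section E treats unbounded noise.

**(VI) Regret.** Let $Z_{ia}(s)$ indicate that double matching (Section 4), run on a score matrix $s$, assigns $a$ to $i$. The benchmark is the double matching of the true scores. Define
$$r_{ia}(t)=\mathbb E\big[\mu_{ia}\big(Z_{ia}(\mu)-A_{ia}(t)\big)\big],\qquad R_i(T)=\sum_{t\le T}\sum_a r_{ia}(t),\qquad \mathfrak R(T)=\sum_iR_i(T).$$
Expectations include the draw of $\mu$. Thus $\mathfrak R(T)$ is the Bayesian social welfare gap appearing in (1).

## 3 Challenges and Solutions

**Challenge 1: How can one obtain a fast rate when the benchmark is not a maximizer?** Logarithmic Bayesian bounds are usually proved by bounding the regret on each instance and integrating over the prior. Here a firm's mistake between two nearly equal workers can change another firm's reward by a constant, in either direction. The proof must therefore exploit cancellation between instances. We show that double matching hires a pair exactly when its score exceeds a threshold determined by the other scores. Exchanging one true score with its sample then cancels everything except a nonnegative term supported near that threshold.

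**Challenge 2: How can one control a threshold that keeps moving?** The threshold depends on the samples of all firms, including samples for pairs that are rarely matched. We do not prove that it converges. Instead we show that it equals the sampled score of a *pivot* worker, who is hired whenever the pair falls below it. Each error can then be charged to whichever of the two workers has been observed less. A comparison with unhired workers restricts this pairwise accounting to the top of each type.

## 4 Algorithms

The procedures in this section are those of Li, Cheng and Dai (2024).

In firm-proposing DA, a firm with a vacancy makes an offer to its best worker not yet approached. Each worker holds the best offer received and rejects the others. **Double matching** on scores $s$ has two stages.

- **a) First Match.** For each $m\in[M]$, run DA on $\mathcal K_m$ with quotas $(q_i^m)_i$.
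- **b) Second Match.** Run DA on all remaining workers with quotas $(q_i^0)_i$.

Under (II), every position is filled. In each round, **MMTS** performs three steps.

1. Draw $\theta(t)$ from the posterior of $\mu$ given $H_t$.
2. Recommend $A(t)=Z(\theta(t))$.
3. Observe the rewards and update the posterior.

For a product prior the posterior is also a product, so each pair is sampled separately. Beta priors with Bernoulli rewards give the original implementation.

## 5 Properties of MMTS: Thresholds and Regret

### 5.1 Threshold Property

**Lemma 5.1.** *Fix a firm $i$, a worker $a$, and all scores except $x=s_{ia}$. Consider only scores without ties in row $i$. There is $\tau\in[-\infty,\infty]$, not depending on $x$, such that:*

1. *$Z_{ia}(s)=\mathbf 1\{x>\tau\}$.*
2. *If $\tau$ is finite, then $\tau=s_{ib}$ for a worker $b\ne a$, the pivot, whom $i$ hires whenever $x<\tau$.*
3. *If nobody hires $a$ at $s$, then $\tau\le s_{ia'}$ for every worker $a'$ of the same type whom $i$ hires at $s$.*

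*Proof.* See Section A. ∎

### 5.2 Bayesian Regret Upper Bounds

**Assumption 1.** The scores $\mu_{ia}$ are independent and have densities satisfying $x(1-x)f_{ia}(x)\le\Lambda$ on $(0,1)$, where $\Lambda\ge1$.

Every Beta prior qualifies, even when its density is unbounded. Indeed, if $X\sim\mathrm{Beta}(\alpha,\beta)$, differentiation verifies the identity in
$$x(1-x)f(x)=(\alpha+\beta)\,\mathbb E[(X-\mathbb EX)\mathbf 1\{X>x\}]\le\tfrac12(\alpha+\beta)\sqrt{\operatorname{Var}X}\le\tfrac12\sqrt{\min(\alpha,\beta)}.$$

**Theorem 5.2.** *There is an absolute constant $C$ such that, under Assumption 1, MMTS satisfies the following for every firm $i$ and every $T$.*

*(a) In every market,*
$$0\le R_i(T)\le C\Lambda K\min\{K,MQ\}\,L^2.$$

*(b) If $K_m\ge2Q$ for all $m$, and $f_{ia}$ depends on $a$ only through its type, then*
$$R_i(T)\le C\Lambda MK(Q_i+L)\,L^2.$$

*In particular, if (b) applies to all firms, then $\mathfrak R(T)\le C\Lambda MK(Q+NL)L^2$.*

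*Proof.* See Section B. ∎

*Remark.* The factor $K\log^2T$ cannot be improved in general. Take $N=M=Q=1$, $K\ge2$, Bernoulli rewards, and independent scores uniform on $(1/4,3/4)$. For this ordinary bandit, Lai (1987, Theorem 3) shows that the optimal Bayesian regret is of order $K\log^2T$ as $T\to\infty$.

For arbitrary priors, define $p_{ia}=\mathbb P(Z_{ia}(\mu)=1)$ and
$$\Psi_i(T)=\sum_{m=0}^M\min\Big\{q_i^mT,\ \sqrt{q_i^mK_mT}\Big\}.$$

**Theorem 5.3.** *For every prior and every pair, MMTS satisfies $\sum_{t=1}^\infty r_{ia}(t)^2\le2p_{ia}$. Moreover, for every firm and every $T$,*
$$|R_i(T)|\le\sqrt2\,\Psi_i(T).$$

*Proof.* See Section C. ∎

*Remark.* Square summability implies $\mathfrak R(T)=o(\sqrt T)$ for every fixed prior. Since $\sum_{i,a}p_{ia}=Q$, it also gives
$$|\mathfrak R(T)|\le\sqrt{2NKQT}\le\sqrt{2NM/Q}\cdot Q\sqrt{K_{\max}T}.$$
If all minimum quotas are positive, then $NM\le Q$, and this improves (1).

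### 5.3 Bayesian Regret Lower Bound

**Theorem 5.4.** *Suppose $K\ge8Q$ and $K_m\ge\max\{2,8D_m\}$ for all $m\in[M]$. For every $T$ there is a product prior without ties such that, with Bernoulli rewards and any worker preferences, every policy satisfies*
$$R_i(T)\ge\Psi_i(T)/12000\qquad\text{for all }i.$$
*Hence the minimax Bayesian regret is of order $\sum_i\Psi_i(T)$, and MMTS attains it.*

*Proof.* See Section D. ∎

## 6 Examples

**Example 1.** Take one firm with $q_1^0=0$ and two types, with $(q_1^1,K_1)=(n,8n)$ and $(q_1^2,K_2)=(1,n^2)$. For $n\ge3$ and $T\ge n^2$, the minimax rate is $n\sqrt T$. The generic semi-bandit rate $\sqrt{NKQT}$ is of order $n^{3/2}\sqrt T$, and (1) is of order $n^2\sqrt T\log(nT)$.

**Example 2.** Take $N=Q=1$, no minimum quotas, $K_m=2$ for all $m\in[M]$, and $T=K^2$. Theorem 5.4 gives regret at least $K^{3/2}/12000$, whereas the right side of (1) is $O(K\log K)$. So (1) needs an additional hypothesis, such as positive minimum quotas.

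## 7 Related Works

**Two-sided Matching with Unknown Preferences.** Liu, Mania and Jordan (2020) began the regret analysis of stable matching. For one-to-one markets with minimum gap $\Delta$, Kong and Li (2023) obtain firm-optimal regret $O(K\log T/\Delta^2)$. Kong, Wang and Li (2024) obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$, and Kong and Li (2024) treat many-to-one markets. Under a uniform prior, $\Delta\le T^{-1/2}$ has probability $\Omega(T^{-1/2})$. These bounds therefore average to $\Omega(\sqrt T)$, even after truncation at $T$. Lin et al. (2026) obtain rates of order $T^{2/3}$ in a contextual model with random gaps. Kong, Yin and Li (2022) analyze Thompson sampling against the firm-pessimal matching, and point out that it can fail against the firm-optimal matching on a fixed instance.

**Bayesian Analysis of Thompson Sampling.** The use of the equal posterior laws of the sample and the truth follows Russo and Van Roy (2014). The square-root potential in Section C is due to Lattimore and Szepesvári (2019). Coordinatewise potentials for semi-bandits are due to Bubeck and Sellke (2020); see also Zimmert and Lattimore (2019). Theorem 5.3 adapts these techniques to single pairs and quotas. Section D uses the change of measure of Auer et al. (2002).

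**Logarithmic Bayesian Regret.** Lai (1987) identified the $\log^2T$ rate for ordinary bandits. Atsidakou et al. (2023) proved finite-time versions for upper confidence bound algorithms. Both works use the best arm as the benchmark. Absorbing part of the regret into itself, as in Section B.3, is the self-bounding idea used by Zimmert and Seldin (2021).

**Two-sided Matching with Known Preferences.** DA is due to Gale and Shapley (1962). Section A draws on rejection chains (McVitie and Wilson, 1971; Kojima and Pathak, 2009). It is related to the law of aggregate demand (Hatfield and Milgrom, 2005) and to cutoff descriptions of stable matchings (Azevedo and Leshno, 2016).

## 8 Conclusion and Future Work

MMTS has polylogarithmic Bayesian regret under Beta priors, and it is minimax optimal over all priors when workers are plentiful. Like (1), these results concern signed regret averaged over a correctly specified prior. They do not assert convergence on every instance. The best dependence on $M$ and the quotas in Theorem 5.2 remains open, as does the minimax rate when nearly all workers are hired.

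---

# Supplement

Section A proves the threshold property. Sections B and C prove the two upper bounds, Section D proves the lower bound, and Section E treats unbounded noise.

## A Proof of the Threshold Property

We use two standard facts about firm-proposing DA with quotas and strict, possibly truncated, lists (McVitie and Wilson, 1971; Roth and Sotomayor, 1990).

- **(F1)** The final matching does not depend on the order in which firms move.
- **(F2)** A worker who has received an offer holds an offer from then on.

**Lemma A.1.** *Consider one run of DA on a pool that contains $a$ and has at least as many workers as positions. Vary only $x=s_{ia}$. There is $c\in[-\infty,\infty]$ such that:*

1. *For $x<c$, the outcome is a fixed matching $u_0$ in which $i$ does not hire $a$. The lowest score among the hires of $i$ is $c$, where $\min\emptyset=+\infty$.*
2. *For $x>c$, some firm hires $a$, and whether that firm is $i$ does not depend on $x$. It is $i$ if $c=-\infty$ or if $a$ is unhired in $u_0$.*

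*Proof.* Let $q$ be the quota of $i$. If $q=0$, take $c=+\infty$. Assume $q\ge1$.

For a set $S$ of workers, let $\nu(S)$ be the outcome when $i$ makes offers to exactly $S$ and the other firms follow DA. This is DA in which $i$ has list $S$ and quota $|S|$, so (F1) applies. Let $h(S)$ be the set hired by $i$ in $\nu(S)$.

For $w\notin S$, compute $\nu(S+w)$ by making the offer to $w$ only after $\nu(S)$ has been reached. Each offer causes at most one rejection, and each rejection causes at most one new offer. The resulting chain stops if $i$ is rejected. Hence $h(S+w)$ is $h(S)+w$ with at most one worker removed. In particular,
$$|h(S)|\le|h(S+w)|,\quad\text{and strict inequality implies } h(S+w)=h(S)+w.\tag{2}$$

In the actual run, let $i$ move only when no other firm can. The outcome is then $\nu(S)$ for the shortest prefix $S$ of its list with $|h(S)|=q$. Such a prefix exists: if $i$ approaches everyone, then everyone is hired by (F2), and at least $q$ workers are left to $i$.

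Let $S_0\subset\dots\subset S_n$ be the prefixes of the list of $i$ with $a$ deleted. Let $k$ be the largest index with $|h(S_k)|<q$. If $k=n$, put $c=-\infty$. Otherwise write $S_{k+1}=S_k+b$ and put $c=s_{ib}$.

For $x<c$ the outcome is $u_0=\nu(S_{k+1})$, and $b\in h(S_{k+1})$ by (2). This proves part 1.

For $x>c$, worker $a$ directly follows some $S_j$ with $j\le k$. The firm stops at a prefix $S_l+a$ with $j\le l\le\min\{k+1,n\}$, so somebody hires $a$. We claim that $i$ hires $a$ exactly when $a\in h(S_k+a)$.

- If $l\le k$, then $|h(S_l)|\le|h(S_k)|<q=|h(S_l+a)|\le|h(S_k+a)|$. By (2), $a$ belongs to both $h(S_l+a)$ and $h(S_k+a)$.
- If $l=k+1$, then $|h(S_k+a)|<q$. By (2), $h(S_{k+1}+a)=h(S_k+a)+b$.

This proves the claim, and the condition $a\in h(S_k+a)$ does not involve $x$. If $c=-\infty$, only the first case occurs. If $a$ is unhired in $\nu(S_{k+1})$, then it is unhired in $\nu(S_k)$ by (F1) and (F2). A final offer from $i$ is then accepted, so $a\in h(S_k+a)$. ∎

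**Proof of Lemma 5.1.** Apply Lemma A.1 to the first match of the type of $a$, obtaining $c_1$. If $c_1=-\infty$, take $\tau=-\infty$. Otherwise the first match is the same for all $x<c_1$, and there are two cases.

*Case 1: another firm hires $a$ in that first match.* Then $a$ never reaches the second match, for any $x$. Take $\tau=c_1$ if $i$ hires $a$ for $x>c_1$, and $\tau=+\infty$ otherwise.

*Case 2: $a$ is unhired in that first match.* Then $i$ hires $a$ for all $x>c_1$. For $x<c_1$ the second match has a fixed pool containing $a$. Lemma A.1, applied to this pool, gives $c_2$. Take $\tau=\min\{c_1,c_2\}$ if that run gives $a$ to $i$ above $c_2$, and $\tau=c_1$ otherwise.

Part 1 holds by construction, and part 2 follows from Lemma A.1(1).

If nobody hires $a$, we are in Case 2 with $x<\min\{c_1,c_2\}$, and Lemma A.1(2) gives $\tau=\min\{c_1,c_2\}$. Every worker of the same type hired by $i$ has score at least $c_1$ or at least $c_2$, according to the stage. This proves part 3. ∎

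## B MMTS Regret Upper Bound: Proof of Theorem 5.2

Fix a firm $i$. We drop its index and, within a round, the index $t$. Let $n_a$ be the number of earlier rounds in which $i$ hired $a$. Let $\tau_a$ be the threshold of Lemma 5.1 at the sampled matrix $\theta$.

### B.1 Regret Decomposition

Given $H_t$, the matrices $\mu$ and $\theta$ are independent draws from the same product distribution. This has two consequences.

First, any matrix formed by taking a fixed set of entries from $\mu$ and the rest from $\theta$ has law $\Theta$. In particular, ties between different workers have probability zero.

Second, exchanging $\mu_a$ with $\theta_a$ preserves the law of $(H_t,\mu,\theta)$. We call this the *$a$-swap*. It leaves $\tau_a$, its pivot and all counts unchanged.

Define
$$X_a=(\theta_a-\mu_a)\mathbf 1\{\mu_a<\tau_a<\theta_a\},\qquad X'_a=(\mu_a-\theta_a)\mathbf 1\{\theta_a<\tau_a<\mu_a\}.$$

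**Lemma B.1.** *We have $r_{ia}(t)=\mathbb EX_a=\mathbb EX'_a\ge0$. If $X_a>0$, then $i$ hires $a$. If $X_a'>0$, then $i$ hires the pivot of $a$.*

*Proof.* Since $\theta$ and $\mu$ have the same law,
$$r_{ia}(t)=\mathbb E[(\theta_a-\mu_a)Z_{ia}(\theta)]=\mathbb E[(\theta_a-\mu_a)\mathbf 1\{\theta_a>\tau_a\}].$$
The contribution of $\{\theta_a>\tau_a,\ \mu_a>\tau_a\}$ changes sign under the $a$-swap, so it is zero. What remains is $\mathbb EX_a$, which the swap turns into $\mathbb EX_a'$. The last two claims are parts 1 and 2 of Lemma 5.1. ∎

### B.2 Uncertainty Widths and Bad Events

To allow unbounded densities, we use the metric
$$d(x,y)=|\arcsin\sqrt x-\arcsin\sqrt y|=\Big|\int_x^y\frac{du}{2\sqrt{u(1-u)}}\Big|$$
on $[0,1]$. Let $B(z,r)$ be its closed ball, and $|B(z,r)|$ the Euclidean length of that ball.

**Lemma B.2.** *(i) For $z\in[0,1]$ and $r>0$, we have $|B(z,r)|\,\mathbb P(\mu_a\in B(z,r))\le144\Lambda r^2$. (ii) If $x<z$ and $y=(x+z)/2$, then $d(x,z)\le4d(x,y)$.*

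*Proof.* (i) Write $x=\sin^2\varphi$ and $g(x)=2\sqrt{x(1-x)}=\sin2\varphi$, so that $dx=g\,d\varphi$. On the ball, $|g(x)-g(z)|\le2r$. Hence $|B(z,r)|\le2r(g(z)+2r)$.

If $g(z)\le4r$, this is at most $12r^2$. Otherwise the density on the ball is at most $4\Lambda/(g(z)-2r)^2$, and the product is at most
$$16\Lambda r^2\Big(\frac{g(z)+2r}{g(z)-2r}\Big)^2\le144\Lambda r^2.$$

(ii) Put $v(u)=u(1-u)$ and $\delta=y-x$. For $x<u<y<s<z$, concavity gives $v(s)\ge v(u)(z-s)/(2\delta)$. Therefore $\int_y^zv(s)^{-1/2}ds\le2\sqrt2\,\delta\,v(u)^{-1/2}$. Averaging over $u\in(x,y)$ gives $d(y,z)\le2\sqrt2\,d(x,y)$. ∎

Put $\varepsilon_n=3\sqrt{L/(n+1)}$, so that $\sum_{n<T}\varepsilon_n^2\le9L^2$. Define
$$G_t=\{d(\theta_a,\mu_a)\le\varepsilon_{n_a}\text{ for all }a\}.$$
This event is invariant under every $a$-swap.

**Lemma B.3.** *For $t\le T$, $\mathbb P(G_t^c)\le4KTe^{-L}$.*

*Proof.* By Jensen's inequality, the Bernoulli relative entropy satisfies
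$$\mathrm{kl}(x,y)\ge-2\log\big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\big)=-2\log\cos d(x,y)\ge d(x,y)^2.$$
The mean $\bar y_{a,n}$ of the first $n$ rewards from $a$ satisfies $\mathbb P(n\,\mathrm{kl}(\bar y_{a,n},\mu_a)>L)\le2e^{-L}$ (Hoeffding, 1963, Theorem 1). Take a union bound over $a$ and $n\le T$. Outside probability $2KTe^{-L}$, we have $d(\bar y_{a,n_a},\mu_a)\le\sqrt{L/n_a}$ whenever $n_a\ge1$.

The same holds with $\theta$ in place of $\mu$, because $(H_t,\theta)$ and $(H_t,\mu)$ have the same law. Finally, $2\sqrt{L/n}\le\varepsilon_n$ for $n\ge1$, and $d\le\pi/2\le\varepsilon_0$. ∎

Set $J=3Q$ for part (a) of the theorem, and $J=\lceil12Q_i+8L\rceil$ for part (b). Let $\ell_a$ be the $J$-th largest true score of firm $i$ among the *other* workers of the type of $a$. If there are fewer than $J$ of them, put $\ell_a=-\infty$.

Call $a$ a *leader* if $\mu_a>\ell_a$. The leaders are the top $\min\{K_m,J\}$ workers of each type, and their number is $W=\sum_{m\ge1}\min\{K_m,J\}$. Let $F_t$ be the event that every type with $K_m>J$ has at least $2Q_i$ leaders whom nobody hires in round $t$.

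**Lemma B.4.** $\mathbb P(F_t^c)\le Ke^{-L}$.

*Proof.* In part (a), only $Q$ workers are hired, so $F_t$ always holds.

For part (b), let $U$ be the set hired at $\theta$, and $U^-$ the set hired when firm $i$ is removed from the market. Let $U_1$ and $U_1^-$ be their first-match parts. We show that $U^-\subseteq U$.

Letting $i$ enter last in the first match gives $U_1^-\subseteq U_1$. Now run the second match without $i$ on $\mathcal K\setminus U_1^-$, which engages the workers in $U^-\setminus U_1^-$. Then add $i$ and an auxiliary firm, and continue DA. The auxiliary firm makes offers to exactly $U_1\setminus U_1^-$, and those workers rank it first. By (F1), we could have made the auxiliary offers first, so the real firms end with their true second match. By (F2), everyone engaged earlier is still engaged. Hence $U^-\subseteq U$, and $|U\setminus U^-|=Q_i$.

The set $U^-$ depends only on the other firms' rows of $\theta$. By Section B.1, it is independent of row $i$ of $\mu$. In a type with $K_m>J$, the leaders therefore form a uniform $J$-subset independent of $U^-$. Moreover, $U^-$ covers at most half of that type.

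By Hoeffding's inequality for sampling without replacement, the probability that $U^-$ contains at least $3J/4$ of these leaders is at most $e^{-J/8}\le e^{-L}$. Otherwise at least $J/4-Q_i\ge2Q_i$ of them lie outside $U$. A union bound over types finishes the proof. ∎

### B.3 Bounding the Regret

Split $\sum_aX_a$ into three classes:

- **(I)** non-leaders with $\theta_a\le(\mu_a+\ell_a)/2$;
- **(II)** the remaining non-leaders;
- **(III)** leaders.

Since $\sum_aX_a\le K$, rounds in which $F_t\cap G_t$ fails contribute at most $5K^2T^2e^{-L}\le2$ to $R_i(T)$. We also use the following pathwise fact. For any nonnegative sequence $V(n)$, possibly depending on $\mu$,
$$\sum_{t\le T}A_a(t)\,V(n_a(t))\le\sum_{n<T}V(n).\tag{3}$$

**Class (I).** Suppose $a$ is in this class and $X_a>0$, so that $i$ hires $a$. Let $w$ be an unhired leader of the same type. Parts 1 and 3 of Lemma 5.1 give
$$\theta_w<\tau_w\le\theta_a<\ell_a\le\mu_w.$$
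Thus
$$X'_w=\mu_w-\theta_w\ge\ell_a-\theta_a\ge\theta_a-\mu_a=X_a.$$
The type has at most $Q_i$ such workers $a$ and, on $F_t$, at least $2Q_i$ such workers $w$. So on $F_t$ the sum over class (I) is at most $\frac12\sum_wX'_w$. By Lemma B.1, its total expected contribution is at most $R_i(T)/2$.

**Class (II).** Here $\mu_a<\ell_a$, and their midpoint lies between $\mu_a$ and $\theta_a$. On $G_t$, Lemma B.2(ii) gives $d(\mu_a,\ell_a)\le4\varepsilon_{n_a}$. Also $d(\theta_a,\ell_a)\le4\varepsilon_{n_a}$, because either $\theta_a\in[\mu_a,\ell_a]$ or $\ell_a\in[\mu_a,\theta_a]$. Hence $X_a\le A_aV_a(n_a)$, where
$$V_a(n)=|B(\ell_a,4\varepsilon_n)|\,\mathbf 1\{\mu_a\in B(\ell_a,4\varepsilon_n)\}.$$
The variables $\ell_a$ and $\mu_a$ are independent, so Lemma B.2(i) gives $\mathbb EV_a(n)\le2304\Lambda\varepsilon_n^2$. By (3), this class contributes at most $2304\Lambda K\sum_{n<T}\varepsilon_n^2$.

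**Class (III).** For $b\ne a$, define the following function of $\mu$:
$$V_{ab}(n)=\mathbf 1\{\mu_a>\ell_a\}\,|B(\mu_a,2\varepsilon_n)|\,\mathbf 1\{\mu_b\in B(\mu_a,2\varepsilon_n)\}.$$
Let $E_{ab}$ be the event that $G_t$ holds and $b$ is the pivot of $a$. Suppose $E_{ab}$ holds and $X_a$ or $X_a'$ is positive. Then $\theta_b=\tau_a$ lies between $\mu_a$ and $\theta_a$, so $d(\mu_a,\mu_b)\le\varepsilon_{n_a}+\varepsilon_{n_b}$. Consequently,
$$\theta_a,\ \mu_b\in B\big(\mu_a,2\varepsilon_{\min\{n_a,n_b\}}\big).\tag{4}$$

If $n_a\le n_b$, we charge the error to $a$. By (4) and Lemma B.1,
$$X_a\mathbf 1\{E_{ab},\ n_a\le n_b,\ \mu_a>\ell_a\}\le A_aV_{ab}(n_a).$$

If $n_a>n_b$, we first apply the $a$-swap, which fixes $E_{ab}$, $\ell_a$ and the counts:
$$\mathbb E\big[X_a\mathbf 1\{E_{ab},\ n_a>n_b,\ \mu_a>\ell_a\}\big]=\mathbb E\big[X'_a\mathbf 1\{E_{ab},\ n_a>n_b,\ \theta_a>\ell_a\}\big].$$
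Where the right integrand is positive, $\mu_a>\theta_a>\ell_a$, and $i$ hires $b$ by Lemma B.1. By (4), the right side is at most $\mathbb E[A_bV_{ab}(n_b)]$.

Applying (3) to $a$ and to $b$, we find that class (III) contributes at most
$$2\sum_{n<T}\sum_b\sum_{a\ne b}\mathbb EV_{ab}(n).$$
Fix $b$. Every leader $a\ne b$ is among the top $J$ of its type after $b$ is deleted. The set of such workers has size at most $W$ and does not depend on $\mu_b$. Conditioning on all true scores except $\mu_b$ and using Lemma B.2(i) gives
$$\sum_{a\ne b}\mathbb EV_{ab}(n)\le576\Lambda W\varepsilon_n^2.$$
So this class contributes at most $1152\Lambda KW\sum_{n<T}\varepsilon_n^2$.

**Conclusion.** Adding the contributions,
$$R_i(T)\le\tfrac12R_i(T)+2+9\cdot3456\,\Lambda KWL^2.$$
Since $R_i(T)$ is finite, $R_i(T)=O(\Lambda KWL^2)$. In part (a), $W\le3\min\{K,MQ\}$. In part (b), $W\le13M(Q_i+L)$. Nonnegativity follows from Lemma B.1. ∎

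## C Arbitrary Priors: Proof of Theorem 5.3

Fix a pair $(i,a)$. Write $Z=Z_{ia}(\mu)$, $A=A_{ia}(t)$, and $Y=y_{ia}(t)$ for the reward it would reveal in round $t$. Let $\mathbb E_t$ denote expectation given $H_t$, and put
$$P_t=\mathbb E_tZ,\qquad \rho_t=\mathbb E_t[\mu_{ia}(Z-A)].$$
Given $H_t$, the variable $A$ is Bernoulli$(P_t)$ and independent of $(\mu,Y)$.

Assume $P_t>0$. Given $H_t$, let $g$ be the density of the law of $Y$ conditional on $Z=1$ with respect to the law of $Y$. Put $\eta=1-\mathbb E_t\sqrt{g(Y)}$. Then
$$\rho_t=P_t\,\mathbb E_t\big[(Y-\tfrac12)(g(Y)-1)\big].$$
By Cauchy–Schwarz,
$$\rho_t^2\le P_t^2\;\mathbb E_t\big[(\sqrt g-1)^2\big]\;\mathbb E_t\big[(Y-\tfrac12)^2(\sqrt g+1)^2\big]\le2P_t^2\eta.\tag{5}$$
Here the first expectation equals $2\eta$, and the second is at most $\frac14\mathbb E_t[2g+2]=1$.

Given only $H_t$, $A$ and $AY$, the probability of $Z=1$ is $P_t$ if $A=0$, and $P_tg(Y)$ if $A=1$. The history $H_{t+1}$ contains this information. Jensen's inequality therefore gives
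$$\mathbb E_t\sqrt{P_{t+1}}\le(1-P_t)\sqrt{P_t}+P_t\sqrt{P_t}\,(1-\eta)=\sqrt{P_t}-P_t^{3/2}\eta.$$
Combining this with (5),
$$\rho_t^2\le2\sqrt{P_t}\big(\sqrt{P_t}-\mathbb E_t\sqrt{P_{t+1}}\big).$$
This also holds when $P_t=0$.

The sequence $s_t=\mathbb E\sqrt{P_t}$ is nonincreasing, with $s_1=\sqrt{p_{ia}}$. Another application of Cauchy–Schwarz gives
$$r_{ia}(t)^2\le2s_t(s_t-s_{t+1})\le2s_1(s_t-s_{t+1}).$$
Summing over $t$ proves the first claim.

Both $\mathbb E[\mu_{ia}Z]$ and $\mathbb E[\mu_{ia}A]$ lie in $[0,p_{ia}]$, so also $|r_{ia}(t)|\le p_{ia}$. Hence
$$\sum_{t\le T}|r_{ia}(t)|\le\sqrt2\,\psi(p_{ia}),\qquad\psi(p)=\min\{pT,\sqrt{pT}\}.$$
The function $\psi$ is concave and subadditive. Split $p_{ia}=p'_a+p''_a$ according to the stage in which $a$ is hired. Then $\sum_{a\in\mathcal K_m}p_a'=q_i^m$ and $\sum_ap_a''=q_i^0$. By subadditivity and Jensen's inequality,
$$\sum_a\psi(p_{ia})\le\sum_{m=0}^MK_m\,\psi(q_i^m/K_m)=\Psi_i(T).\qquad∎$$

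## D Lower Bound: Proof of Theorem 5.4

### D.1 The Prior

In each type, call $\lfloor K_m/2\rfloor$ workers *reserves* and the others *candidates*. Since $\lfloor K_m/2\rfloor\ge K_m/3$, there are at least $D_m$ reserves of type $m$, and at least $Q$ in total.

Put $\lambda_i^m=q_i^m/K_m$ for $0\le m\le M$, and $\gamma(\lambda)=(1+\lambda T)^{-1/2}$. For a worker $a$ of type $m$, let
$$\lambda_{ia}=\max\{\lambda_i^m,\lambda_i^0\}\le\tfrac18,\qquad\gamma_{ia}=\gamma(\lambda_{ia}).$$
Reserves have score $1/2$ for every firm. For candidates, set independently
$$\mu_{ia}=\frac12+\frac{\gamma_{ia}}{50}\,\xi_{ia},\qquad\xi_{ia}\sim\mathrm{Bernoulli}(\lambda_{ia}/5).$$
Call $a$ *good for $i$* if $\xi_{ia}=1$. For now, break ties in a fixed order that puts all reserves first. We remove the ties at the end.

Fix $i$, drop its index, and put $\Gamma=\sum_{a\in\mathcal K}\lambda_a\gamma_a$. The function $\lambda\gamma(\lambda)$ is increasing. So $\Gamma$ is at least $\sum_{m\ge1}q^m\gamma(\lambda^m)$, and also at least $q^0\gamma(\lambda^0)$. Therefore
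$$2\Gamma\ge\sum_{m=0}^Mq^m\gamma(\lambda^m)\ge\frac{\Psi_i(T)}{\sqrt2\,T}.\tag{6}$$

### D.2 Reward of the Benchmark

At the true scores, no firm approaches a candidate who is not good for it. In the first match, such an offer would follow offers to all reserves of that type, so (F2) would force more than $D_m$ hires. In the second match, it would likewise force more than $Q$ hires in total.

Condition on a candidate $a$ of type $m$ being good for $i$. The probability that $a$ is good for another firm is at most $\frac15(D_m/K_m+Q/K)\le\frac1{20}$. There are two cases.

- If $\lambda^m>\lambda^0$, the expected number of other good workers of type $m$ is at most $q^m/5$. By Markov's inequality, $a$ is among the top $q^m$ of its type with probability at least $4/5$.
- Otherwise $\lambda_a=\lambda^0$. Since $\gamma$ is strictly decreasing, every worker $b$ ranked above $a$ is good and has $\lambda_b=\lambda^0$. Their expected number is at most $q^0/5$. So $a$ is among the top $q^0$ overall with probability at least $4/5$.

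If the relevant event occurs and no other firm approaches $a$, then $i$ hires $a$. This has conditional probability at least $3/4$. Candidates form at least half of each type, so the benchmark's expected reward per round is at least
$$\frac{Q_i}2+\frac38\cdot\frac{\Gamma}{250}.\tag{7}$$

### D.3 Reward of an Arbitrary Policy

Let $N_a$ be the number of rounds in which $i$ hires candidate $a$, and put $z_a=\mathbb E[N_a\mid\xi_a=0]/T$. Sums below are over candidates with $\lambda_a>0$.

A feasible set of hires consists of $q^m$ workers of each type $m$ and at most $q^0$ others. By (6), its total $\gamma$-weight is at most $2\Gamma$. Since $\mathbb P(\xi_a=0)\ge39/40$,
$$\sum_a\gamma_az_a\le\tfrac{40}{39}\cdot2\Gamma\le2.1\,\Gamma.\tag{8}$$

Compare the joint laws of the history and the other scores under $\xi_a=0$ and under $\xi_a=1$. By independence and the chain rule, their relative entropy is
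$$Tz_a\,\mathrm{kl}\big(\tfrac12,\tfrac12+\tfrac{\gamma_a}{50}\big)\le4Tz_a(\gamma_a/50)^2.$$
Pinsker's inequality gives
$$\mathbb E[N_a\mid\xi_a=1]/T\le z_a+\frac{\gamma_a}{50}\sqrt{2Tz_a}.$$
The policy's expected average reward is therefore at most $Q_i/2+S/250$, where
$$S=\sum_a\lambda_a\gamma_a\Big(z_a+\frac{\gamma_a}{50}\sqrt{2Tz_a}\Big).$$
Using $\lambda_a\le1/8$ and $\gamma_a\sqrt{\lambda_aT}\le1$, followed by Cauchy–Schwarz and (8),
$$S\le\frac18\sum_a\gamma_az_a+\frac{\sqrt2}{50}\sum_a\gamma_a\sqrt{\lambda_az_a}\le\Big(\frac{2.1}8+\frac{\sqrt{4.2}}{50}\Big)\Gamma\le\frac5{16}\Gamma.$$
Together with (7) and (6), this yields
$$R_i(T)\ge\frac{T\Gamma}{4000}\ge\frac{\Psi_i(T)}{8000\sqrt2}.$$

To remove the ties, add small deterministic amounts to the scores, consistent with the tie-breaking order. The prior remains a product, and the benchmark matching is unchanged. As the amounts tend to zero, the change in regret tends to zero uniformly over policies, by coupling the finitely many rewards. Since $8000\sqrt2<12000$, the theorem follows. ∎

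## E Unbounded Noise

Suppose the scores lie in $[0,1]$ and the noise is $\sigma$-sub-Gaussian.

In (5), use $\mathbb E[(Y-\frac12)^2\mid\mu]\le\sigma^2+\frac14$. This bounds the second expectation by $1+4\sigma^2$. The bound on $|R_i(T)|$ in Theorem 5.3 is thus multiplied by $\sqrt{1+4\sigma^2}$.

For Theorem 5.2, assume that the densities are bounded by $\Lambda$. Take $d(x,y)=|x-y|$ and $\varepsilon_n=4\max\{1,\sigma\}\sqrt{L/(n+1)}$. Lemma B.2 is then immediate, and Lemma B.3 follows from the sub-Gaussian tail bound. The rest of Section B is unchanged, and the bounds are multiplied by $O(1+\sigma^2)$.
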